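# What Trajectories and Resets Reveal about Bellman Errors and Optimal Values

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Bellman error cannot be determined from a trajectory of features, actions, and rewards, and the usual remedy is a simulator that can be reset. We determine how much the trajectory leaves undecided and how much resetting is needed. We consider finite irreducible Markov decision processes (MDPs) with hidden state, known and positive behavior probabilities, and unlimited data. First, for any distribution of trajectories, we describe up to closure the Bellman errors of all the MDPs that could have produced it. This gives sharp bounds for every convex loss. For linear approximation with squared loss, it also gives the closure of the set of possible minimizers and an exact condition for that set to be a single point. Second, on MDPs with at most $m$ states, simulation trees with $k$ branches determine the Bellman error under a loss of degree $p$ if and only if $k\ge\min\{p,2m-1\}$, where $p=\infty$ for a non-polynomial loss. Third, optimal values require $2^{\Theta(m)}$ branches in the worst case. Two MDPs with at most $m$ states and horizon $O(m^2)$ can give identical data on every tree with fewer than $2^{\lfloor m/3\rfloor-1}$ branches, although the normalized optimal value of the start state is at least 0.99 in one and at most 0.01 in the other.

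**Keywords:** Bellman error, Identifiability, Double sampling, Value function approximation, Off-policy, Simulation, Bisimulation

## 1. Issues in identifying value-function objectives

An objective is useful to a learning agent only if the agent's experience determines it. The manuscript on gradient temporal-difference methods from which this article starts (GTD, n.d., Section 5) calls such an objective *identifiable*. It exhibits two small MDPs that generate the same data but have different Bellman errors (BE) and different BE-minimizing weights (see also Sutton & Barto 2018, Section 11.6). The projected Bellman error (PBE) has no such defect. The manuscript concludes that minimizing the BE requires a model or a simulator with resets. This conclusion leaves three issues open.

The first issue is the extent of the ambiguity. One example does not tell us whether the problem is rare, or whether it would disappear if we always chose the smallest MDP that fits the data. We show that the ambiguity has a single source. A hidden state may contain a preview of the next outcome, and every such preview is compatible with the data. As a result, the BE minimizer for a linear approximator is identifiable only under a strong determinism condition. The ambiguity can also arise without adding any states.

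A second issue is how much simulation removes the ambiguity. Baird (1995) used two independent successors of each state, which is enough for the squared BE. Other norms matter too. The classical performance guarantee uses the maximum norm (Williams & Baird 1993), and absolute and Huber losses have been proposed for robustness (Patterson, Liao & White 2023). We find the exact number of branches needed for every loss.

The last issue is whether a simulator is really a substitute for a model. For the squared objectives of policy evaluation, one reset is enough. For control the situation is very different. An optimal value can be invisible to every experiment that is not exponentially large, however often the experiment is repeated. We also give a small MDP in which a planner with shallowly nested look-ahead earns almost nothing, even if it knows the transition probabilities. Figure 1 summarizes the counts.

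| Quantity | All finite MDPs | At most $m$ states ($m\ge6$) |
|---|---|---|
| PBE (known) | 1 | 1 |
| Squared BE (known) | 2 | 2 |
| BE, polynomial loss of degree $p\ge1$ | $p$ | $\min\{p,2m-1\}$ |
| Absolute, Huber, or maximum-norm BE | no finite number | $2m-1$ |
| Optimal values | no finite number | from $2^{\lfloor m/3\rfloor-1}$ to $2^{2m-1}$ |

Figure 1: The number of branches that a simulation tree must have, in the worst case, to determine each quantity from unlimited repetitions. A tree with one branch is an ordinary trajectory.

## 2. Markov decision processes with hidden state and resets

An MDP has finite sets of states $\mathcal S$ and actions $\mathcal A$, a discount rate $\gamma\in(0,1)$, and transition probabilities $p(s',r\mid s,a)$ involving finitely many rewards. There is a target policy $\pi$ and a behavior policy $\mu$, with $\mu(s,a)>0$ everywhere. We assume that the state chain under $\mu$ is irreducible, and denote its stationary distribution by $d$. The value function of $\pi$ is $v_\pi$, and the optimal value function, over policies with access to the state, is $v_*$.

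As in GTD, the learner sees a feature vector and the action probabilities, but not the state. Its *observation* is
$$o(s)\doteq\big(\phi(s),\pi(s,\cdot),\mu(s,\cdot)\big),$$
so we may write $\pi(a\mid o)$ and $\mu(a\mid o)$. We call the pair $y=(r,o')$ the *outcome* of a transition. The approximate value $v_\theta$ is an arbitrary function of the features, except where we say that it is linear. The TD error is
$$\delta_\theta(o,y)\doteq r+\gamma v_\theta(o')-v_\theta(o),$$
and the Bellman error $\bar\delta_\theta(s)$ is its expectation from $s$ under $\pi$. For a loss $\ell:\mathbb R\to\mathbb R$, define
$$J_\ell(\theta)\doteq\sum_s d(s)\,\ell\big(\bar\delta_\theta(s)\big). \tag{1}$$
We write $J_{\rm BE}$ for the case $\ell(z)=z^2$.

An *experiment* is a finite rooted tree with an action on each edge. The root state is drawn from $d$. Each edge is a fresh transition from the state at its parent node, and the learner sees the root observation and all the outcomes. The number of *branches* is the number of leaves, so $k$ branches require $k-1$ resets.

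A *test* $\tau$ is an experiment together with a prescribed outcome $(r_e,o_e)$ on each edge $e$. From state $s$, these outcomes all occur with probability
$$f_\tau(s)=\prod_{e}\ \sum_{s':\,o(s')=o_e}p(s',r_e\mid s,a_e)\,f_{\tau_e}(s'), \tag{2}$$
where $e$ ranges over the edges leaving the root and $\tau_e$ is the test below $e$.

Two MDPs are *$k$-equivalent* if every experiment with at most $k$ branches has the same outcome distribution in both. A quantity is *determined by $k$ branches* on a class of MDPs if it agrees on all $k$-equivalent pairs in the class. Adaptive experiments are covered by this definition, because the probability of a transcript is the probability of a test multiplied by the learner's own choice probabilities. For the same reason, two MDPs are 1-equivalent exactly when their stationary trajectories under $\mu$ have the same distribution.

## 3. The Bellman error given a trajectory

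In this section we fix an MDP $M$ and call another MDP *consistent* if it is 1-equivalent to $M$. Consistent MDPs may have any finite number of states. They share the observation set $\mathcal O$ and the outcome set $\mathcal Y$.

### 3.1 Profiles

A *profile* $q$ gives a distribution $q(\cdot\mid a)$ on $\mathcal Y$ for each action. Profiles form a polytope $\mathcal Q$, on which we use the $\ell_1$ norm. Each state $s$ has a profile $q_s$ describing its next outcome, and
$$\bar\delta_\theta(s)=e_\theta(o(s),q_s),\qquad e_\theta(o,q)\doteq\sum_a\pi(a\mid o)\sum_y q(y\mid a)\,\delta_\theta(o,y). \tag{3}$$
Let $\Lambda_M$ be the law of $(o(S),q_S)$ for $S\sim d$. It determines $J_\ell(\theta)$ for every loss and every approximator.

Extend the stationary trajectory to negative times. Write $O_t$, $A_t$, and $Y_{t+1}$ for its observations, actions, and outcomes, and $\mathcal H_t$ for all the data up to and including $O_t$. The *predictive profile* is
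$$Q_t(y\mid a)\doteq\Pr\{Y_{t+1}=y\mid\mathcal H_t,A_t=a\}.$$
Given $\mathcal H_t$, the action $A_t$ is independent of $S_t$. Therefore
$$Q_t=\mathbb E[q_{S_t}\mid\mathcal H_t]. \tag{4}$$
We abbreviate $(O_t,Q_t)$ to $(O,Q)$. The law of this pair depends only on the data distribution.

A *dilation* is the law of any pair $(O,Q')$, with $Q'\in\mathcal Q$, such that $\mathbb E[Q'\mid O,Q]=Q$. One may think of $Q'$ as the prediction made after an extra signal has been received.

**Theorem 1 (Bellman errors consistent with the data)** *The weak closure of the set of laws $\Lambda_{M'}$, over all MDPs $M'$ consistent with $M$, is exactly the set of dilations.*

**Proof** Equation (4) holds in every consistent MDP, so each $\Lambda_{M'}$ is a dilation. The set of dilations is closed. Indeed, the joint laws of $(O,Q,Q')$ live on a compact space, and the condition $\mathbb E[(Q'-Q)g(O,Q)]=0$ for continuous $g$ passes to weak limits. We prove the converse in three steps.

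*Step 1: removing hidden information.* For $j\ge1$, define
$$W_t\doteq(O_{t-j},A_{t-j},Y_{t-j+1},\dots,A_{t-1},Y_t),\qquad Z_t\doteq(S_{t-j},W_t).$$
Given $S_{t-j}$, what happens later is independent of what happened earlier. Hence, given $Z_t$, the triple $(A_t,R_{t+1},Z_{t+1})$ is independent of the earlier values of $Z$, and $A_t$ has law $\mu(\cdot\mid O_t)$.

The values of $Z_t$ that have positive probability are therefore the states of a consistent MDP $M_j$. It is irreducible, because any two such values occur, in either order, along a trajectory of $M$. The profile of its state is $Q^j\doteq\mathbb E[q_{S_t}\mid Z_t]$.

Let $P^j\doteq\mathbb E[q_{S_t}\mid W_t]$. By martingale convergence, $P^j\to Q$ in $L^1$. By Pinsker's inequality and stationarity,
$$\mathbb E\sum_a\mu(a\mid O)\,\big\|Q^j(\cdot\mid a)-P^j(\cdot\mid a)\big\|^2\le2\,I\big(S_0;Y_{j+1}\mid O_0,A_0,Y_1,\dots,Y_j,A_j\big).$$
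By the chain rule, these mutual informations sum over $j$ to at most $\log|\mathcal S|$. They thus tend to zero, and since $\mu>0$,
$$\mathbb E\|Q^j-Q\|\to0. \tag{5}$$

*Step 2: adding a preview.* Take any consistent MDP, with states $z$. Suppose that each profile is written as a finite mixture $q_z=\sum_iw_{z,i}\,q_{z,i}$ with positive weights. Form a new MDP with states $(z,i)$ and observations $o(z)$. Under action $a$, it makes three draws:

1. an outcome $y$ from $q_{z,i}(\cdot\mid a)$;
2. a state $z'$ from the old MDP's conditional distribution given $(z,a,y)$;
3. an index $i'$ with probability $w_{z',i'}$.

The second draw is well defined because $q_{z,i}(y\mid a)>0$ implies $q_z(y\mid a)>0$. The index is fresh at each step, so summing it out recovers the old process of states, actions, and outcomes. The new MDP is therefore irreducible and consistent. Its state $(z,i)$ has stationary probability $d(z)w_{z,i}$ and profile $q_{z,i}$.

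*Step 3: approximating a given dilation.* Generate $Q'$ from $(O,Q)$ using independent randomness, and put
$$\bar Q\doteq\mathbb E[Q'\mid Z_t]=\mathbb E[Q\mid Z_t].$$
For each value of $Z_t$ and each action $a$, a maximal coupling gives a stochastic matrix $L$ on $\mathcal Y$ that carries $\bar Q(\cdot\mid a)$ to $Q^j(\cdot\mid a)$. The mass that it moves is half their $\ell_1$ distance. Define $Q''(\cdot\mid a)\doteq Q'(\cdot\mid a)L$. Then $\mathbb E[Q''\mid Z_t]=Q^j$. Also, from
$$\|Q''(\cdot\mid a)-Q'(\cdot\mid a)\|\le2\sum_yQ'(y\mid a)\big(1-L(y,y)\big)$$
we obtain
$$\mathbb E\|Q''-Q'\|\le\mathbb E\|\bar Q-Q^j\|\le\mathbb E\|Q-Q^j\|.$$

Partition $\mathcal Q$ into finitely many cells of diameter at most $1/j$, and replace $Q''$ by its conditional mean given $Z_t$ and its cell. This moves it by at most $1/j$ and writes each profile of $M_j$ as a finite mixture. Step 2 turns the mixture into a consistent MDP. By (5), the laws $\Lambda$ of these MDPs converge to the law of $(O,Q')$. ■

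### 3.2 Sharp bounds

Let $F_a^{-1}$ be the quantile function of $\delta_\theta(O,y)$ when $y\sim Q(\cdot\mid a)$.

**Corollary 1 (Range of the Bellman error)** *For every convex $\ell$ and every $\theta$, the closure of the set of values of $J_\ell(\theta)$ over consistent MDPs is the interval with endpoints*
$$J_\ell^-(\theta)\doteq\mathbb E\,\ell\big(e_\theta(O,Q)\big),\qquad J_\ell^+(\theta)\doteq\mathbb E\int_0^1\ell\Big(\sum_a\pi(a\mid O)F_a^{-1}(u)\Big)\,du .$$

**Proof** The dilations form a convex set, on which $\mathbb E\,\ell(e_\theta(O,Q'))$ is continuous and affine. Its range is therefore an interval. By Jensen's inequality, the minimum is at $Q'=Q$.

For the maximum, draw an outcome $y_a\sim Q'(\cdot\mid a)$ for each action. By Jensen's inequality again,
$$\mathbb E\,\ell(e_\theta(O,Q'))\le\mathbb E\,\ell\Big(\sum_a\pi(a\mid O)\,\delta_\theta(O,y_a)\Big).$$
Given $(O,Q)$, each $y_a$ has law $Q(\cdot\mid a)$. Among random variables with fixed marginals, the expectation of a convex function of their sum is largest when they are quantiles of one uniform variable (Meilijson & Nádas 1979). This gives the bound $J_\ell^+$. It is attained by coupling the $y_a$ in that way and letting $Q'(\cdot\mid a)$ be the point mass at $y_a$. ■

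With one action and squared loss, $J^+$ is the mean squared TD error. Step 2 makes it the exact BE of a consistent MDP, for all $\theta$ at once. Thus the biased solution found by residual gradient *without* double sampling is the true BE minimizer of an MDP that the data cannot rule out.

The lower endpoint is enough for the usual on-policy guarantee. Suppose that $\pi=\mu$, and let $\tilde v_t\doteq\mathbb E[v_\pi(S_t)\mid\mathcal H_t]$. The mean squared value error is $\mathbb E(\tilde v_t-v_\theta(O_t))^2$ plus a term free of $\theta$. Moreover,
$$\tilde v_t-v_\theta(O_t)=\sum_{i\ge0}\gamma^i\,\mathbb E\big[e_\theta(O_{t+i},Q_{t+i})\mid\mathcal H_t\big].$$
The part of the value error that depends on $\theta$ is therefore at most $J^-_{\rm BE}(\theta)/(1-\gamma)^2$. The unidentifiable part of the BE only loosens this bound.

### 3.3 The possible minimizers

Now let $v_\theta=\theta^\top\phi$, with feature vectors spanning $\mathbb R^n$. Define $x(o,q)\doteq-\nabla_\theta e_\theta(o,q)$. This is the current feature vector minus $\gamma$ times the expected next one, and it is affine in $q$. For a function $g$ on $\mathcal O\times\mathcal Q$, let $\operatorname{cav}g$ be its least concave majorant in $q$.

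**Theorem 2 (Minimizers of the squared Bellman error)** *In this linear case, $J_{\rm BE}$ has a unique minimizer in each consistent MDP, and $J_{\rm BE}^-$ has a unique minimizer $\theta_0$. The closure of the set of minimizers over consistent MDPs is*
$$\Theta=\big\{\theta:\ \mathbb E\big[\operatorname{cav}(e_\theta\,u^\top x)(O,Q)\big]\ge0\ \text{ for all }u\in\mathbb R^n\big\}. \tag{6}$$
*It is a single point if and only if, for almost every history $\mathcal H_t$, at least one of the following holds:*

*(i) for each action with $\pi(a\mid O_t)>0$, the history and that action determine the next feature vector;*

*(ii) for each such action, they determine the TD error at $\theta_0$.*

**Proof** Let $G\doteq\mathbb E[x(O,Q)x(O,Q)^\top]$. If $u^\top Gu=0$, then $u^\top x(O,Q)=0$ almost surely. Evaluating at an observation that maximizes $|u^\top\phi|$ gives $\max|u^\top\phi|\le\gamma\max|u^\top\phi|$, so $u=0$. Thus $G$ is positive definite.

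By Jensen's inequality, the Hessian of the objective is at least $2G$ under every dilation. The minimizer is therefore unique and depends continuously on the dilation. By Theorem 1 and compactness, $\Theta$ is the set of minimizers over all dilations.

It follows that $\theta\in\Theta$ exactly when zero belongs to the compact convex set of vectors $\mathbb E[(e_\theta x)(O,Q')]$. The support function of this set at $u$ is the expectation in (6). Jensen's inequality gives one direction. For the other, split each $Q$ into a finite mixture that attains the concave majorant, using Carathéodory's theorem and measurable selection. This proves (6).

Let $\Delta e$ and $\Delta x$ be the changes in $e_{\theta_0}$ and $x$ from $Q$ to $Q'$. They have conditional mean zero, and $\theta_0$ minimizes $J_{\rm BE}^-$. Hence
$$\mathbb E[(e_{\theta_0}x)(O,Q')]=\mathbb E[\Delta e\,\Delta x]. \tag{7}$$
Almost surely, $Q'$ lies in the smallest face of $\mathcal Q$ containing $Q$. Condition (i) says that $x$ is constant on this face, and (ii) says that $e_{\theta_0}$ is. If one of them always holds, then (7) vanishes for every dilation, and $\Theta=\{\theta_0\}$.

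Otherwise, both fail for some observation and face that together have positive probability. A vector space is not the union of two proper subspaces, so this face has a direction $\xi$ along which both $e_{\theta_0}$ and $x$ vary. On that event, take $Q'=Q\pm c(Q)\xi$ with a fair random sign and a small $c(Q)>0$. Elsewhere take $Q'=Q$. Then (7) is nonzero, so this dilation has a minimizer other than $\theta_0$. ■

### 3.4 Ambiguity without extra states

The constructions above enlarge the MDP. The next result shows that a preference for small MDPs does not remove the problem.

**Proposition 1 (Ambiguity at a fixed size)** *Suppose that $p(s',r\mid s,a)>0$ for all states, actions, and possible rewards, and that two distinct states $s_1,s_2$ have the same observation. For all sufficiently small $|\epsilon|$, there is a consistent MDP on the same states whose objective, for every $\theta$, is*
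$$J_{\rm BE}(\theta)+\epsilon\,d(s_1)\big(\bar\delta_\theta(s_1)-\bar\delta_\theta(s_2)\big)^2. \tag{8}$$

**Proof** Let $T_{a,r}$ be the matrix with entries $p(s',r\mid s,a)$. Let $B$ be the identity matrix with row $s_1$ changed to have $1+\epsilon$ in column $s_1$ and $-\epsilon$ in column $s_2$. It fixes the all-ones vector and commutes with the diagonal indicator matrix of each observation.

For small $|\epsilon|$, the matrices $BT_{a,r}B^{-1}$ are positive and define an MDP with stationary distribution $dB^{-1}$. The factors $B$ cancel in every trajectory probability, so this MDP is consistent.

Write $b_i=\bar\delta_\theta(s_i)$. The only Bellman error that changes is $b_1$, which becomes $b_1+\epsilon(b_1-b_2)$. The only change in the stationary distribution is that mass $\epsilon d(s_1)/(1+\epsilon)$ moves from $s_1$ to $s_2$. The objective therefore changes by
$$\frac{d(s_1)}{1+\epsilon}\Big[\big(b_1+\epsilon(b_1-b_2)\big)^2+\epsilon b_2^2-(1+\epsilon)b_1^2\Big]=\epsilon\,d(s_1)(b_1-b_2)^2.\qquad■$$

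In the linear case, (8) moves the minimizer whenever the two states have different expected next features and different Bellman errors at that minimizer.

## 4. The Bellman error given resets

We next allow $k\ge1$ branches. Let $\deg\ell$ be the degree of $\ell$, taken to be infinite if $\ell$ is not a polynomial.

We use a classical pair of distributions. For nodes $z_0<\dots<z_{k+1}$, the divided-difference weights $1/\prod_{j\ne i}(z_i-z_j)$ alternate in sign and annihilate polynomials of degree at most $k$. Let $\nu^+$ and $\nu^-$ be their positive and negative parts, normalized to be probability distributions. They have the same first $k$ moments, and each has at most $\lceil(k+2)/2\rceil$ atoms.

If $\deg g>k$, the nodes can be chosen so that $\int g\,d\nu^+\ne\int g\,d\nu^-$. To do so, interpolate $g$ at $k+1$ nodes and add a node where the interpolant is wrong.

### 4.1 Determining the objective

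**Theorem 3 (Branches needed for a Bellman error)**

*(a) On MDPs with at most $m$ states, $J_\ell$ is determined by $k$ branches for every approximator if and only if $k\ge\min\{\deg\ell,2m-1\}$. The maximum norm $\max_s|\bar\delta_\theta(s)|$ is so determined if and only if $k\ge2m-1$.*

*(b) Consider $k$-equivalent MDPs of any finite size, with TD errors in $[-1,1]$. For continuous $\ell$, the largest possible difference in $J_\ell(\theta)$ is $2E_k(\ell)$, where $E_k(\ell)$ is the error of the best uniform approximation to $\ell$ on $[-1,1]$ by a polynomial of degree at most $k$. The two maximum norms can be 1 and arbitrarily close to 0.*

**Proof** Take $j\le k$ independent transitions from the root, with actions drawn from $\pi$. The product of their TD errors has expectation $\sum_sd(s)\bar\delta_\theta(s)^j$. Thus $k$ branches determine the first $k$ moments of the Bellman error.

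This gives sufficiency when $\deg\ell\le k$, and the upper bound in (b). If $k\ge2m-1$, the moments determine the whole distribution. This is because two distributions with at most $m$ atoms each differ by a signed measure on at most $2m$ points, and the Vandermonde matrix of those points is invertible.

For the lower bounds, form an MDP from each of $\nu^\pm$. Its states are the atoms, all with the same features, and there is one action. Each successor is drawn afresh from $\nu^\pm$. The reward on leaving $z$ is $\pm b$ with probability $(1\pm z/b)/2$, where $b\ge\max_i|z_i|$. Take $v_\theta=0$, so that $\bar\delta_\theta(z)=z$.

The states at the nodes of an experiment are independent. A test probability is therefore a product, over nodes, of integrals of polynomials in $z$. The degree at a node is at most its number of children, which is at most $k$. The two MDPs are thus $k$-equivalent.

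If $k<\min\{\deg\ell,2m-1\}$, each has at most $m$ states, and the nodes can be chosen to give different values of $J_\ell$. For the maximum norm, put one node at 1 and the rest close to 0. Only one of $\nu^\pm$ has an atom at 1.

For (b), take $b=1$. If $E_k(\ell)>0$, Chebyshev's alternation theorem gives $k+2$ points at which the error of the best polynomial is alternately $E_k(\ell)$ and $-E_k(\ell)$. With these nodes, the objectives differ by $2E_k(\ell)$. ■

For the absolute loss, $kE_k$ tends to a constant close to 0.28 (Bernstein 1914), so the worst-case ambiguity is about $0.56/k$. For the maximum norm it does not decrease at all.

### 4.2 Determining the minimizer

GTD points out that the squared value error has an identifiable minimizer, although the error itself is not identifiable. For the Bellman error there is no such saving.

**Theorem 4 (Branches needed for a minimizer)** *Let $\ell$ be even, convex, differentiable, and nonconstant. On the class of all finite MDPs with linear approximators, the set of minimizers of $J_\ell$ is determined by $k$ branches if and only if $\deg\ell\le k$.*

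**Proof** Sufficiency follows from Theorem 3. Suppose that $\deg\ell>k$. Then $z\ell'(z)$ is not a polynomial of degree at most $k$, so we can choose $\nu^\pm$ to give it different integrals.

For $\nu$ equal to either distribution, take its atoms as states with scalar feature 0. Add two states with features $+1$ and $-1$. From $z$, move to the state with feature $\pm1$ with probability $(1\pm z/b)/2$, receiving reward $\pm b$, where $b>\max_i|z_i|$. From there, receive reward $\pm c$ and move to a fresh draw from $\nu$.

As before, test probabilities involve only the first $k$ moments of $\nu$, so the two MDPs are $k$-equivalent. Their objectives are convex, with
$$J_\ell(\theta)=\tfrac12\int\ell\big(z(1+\gamma\theta/b)\big)\,d\nu+\tfrac12\ell(c-\theta),\qquad 2J_\ell'(0)=\frac\gamma b\int z\ell'(z)\,d\nu-\ell'(c).$$
The range of $\ell'$ contains a neighborhood of zero. For large $b$, we can therefore choose $c$ to make $J_\ell'(0)$ vanish for $\nu^+$. It then does not vanish for $\nu^-$, so $\theta=0$ is a minimizer in only one of the two MDPs. ■

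## 5. Optimal values given resets

Every one-step Bellman error considered so far needs at most $2m-1$ branches. Optimal values involve repeated maximization, and for them it matters how deeply the resets are nested.

Define the *rank* of a tree recursively. A leaf has rank 0. If the largest rank among the subtrees below a node is $r$, then the node has rank $r+1$ when two or more subtrees attain $r$, and rank $r$ otherwise. This is the Strahler number minus one. A tree of rank $r$ has at least $2^r$ leaves. On the other hand, a trajectory with any number of side rollouts at every step has rank at most 1, and $r$ nested levels of rollouts have rank at most $r$.

### 5.1 A lock that looks like a lottery

**Theorem 5 (Optimal values can be invisible)** *Let $1\le K\le D$ be integers and let $0<\epsilon<1/2$. There are MDPs $M^+$ and $M^-$ with at most $(K+2)D+3$ states, $K+1$ actions, rewards in $\{0,1\}$, and horizon*
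$$\frac1{1-\gamma}=\frac{4D^2}{K\epsilon^2},$$
*with the following properties. Every experiment of rank less than $D$, and hence every experiment with fewer than $2^D$ branches, has the same outcome distribution in both. Yet at a state $s_0$ that has its own feature vector,*
$$(1-\gamma)v_*(s_0)\ge1-\epsilon\ \text{ in }M^+,\qquad(1-\gamma)v_*(s_0)\le\epsilon\ \text{ in }M^-.$$

**Proof** Put $\eta\doteq\epsilon/D$. The actions are $0,1,\dots,K$, and both $\pi$ and $\mu$ are uniform.

Apart from $s_0$, the states are arranged in levels $D,\dots,0$, and the features show only the level. Each level $j\ge1$ has one *cold* state and $K+1$ *hot* states, labeled by a *key* in $\{0,\dots,K\}$. To enter such a level hot is to draw a fresh key, with probability $\eta$ for each of $1,\dots,K$ and the remaining probability for 0. Level 0 has one hot state and one cold state. The reward is 1 on transitions out of the hot state of level 0, and is 0 otherwise.

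On every step, with probability $1-\gamma$, the process restarts at $s_0$. Otherwise it moves as follows.

- At level $j\ge1$, action 0 *waits*. A cold state stays cold, and a hot state enters level $j$ hot again, with a fresh key.
- At level $j\ge1$, an action $a\ge1$ *descends* to level $j-1$. From a hot state, the process enters hot if $a$ is the key and cold otherwise. From the cold state, it enters hot with probability $\eta$ and cold otherwise.
- At level 0, the state does not change.
- From $s_0$, the process enters level $D$, hot in $M^+$ and cold in $M^-$.

Deleting the states that cannot be reached from $s_0$ makes both MDPs irreducible. We retain those states during the calculations.

*Hot and cold look alike.* Work in either MDP. For a test $\tau$, let $h_j(\tau)$ and $c_j(\tau)$ be its probabilities on entering level $j$ hot and cold, respectively. We claim that
$$h_j(\tau)=c_j(\tau)\qquad\text{whenever }\operatorname{rank}\tau<j. \tag{9}$$
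The claim is vacuous for $j=0$, and we proceed by induction.

Restarts are visible, so the prescribed outcomes tell us which edges wait, descend, or restart. If the prescriptions are incompatible with the level structure, both probabilities are zero. Otherwise, let $U$ consist of the root and the nodes joined to it by waiting edges without a restart. Let $E(u)$ be the set of descending edges out of $u\in U$ that do not restart.

If the root is hot, all nodes of $U$ are hot and have independent keys. If it is cold, they are all cold. Therefore
$$h_j(\tau)=\kappa\prod_{u\in U}\mathbb E_i\prod_{e\in E(u)}\Big[\mathbf 1\{a_e=i\}\,h_{j-1}(\tau_e)+\mathbf 1\{a_e\ne i\}\,c_{j-1}(\tau_e)\Big],$$
$$c_j(\tau)=\kappa\prod_{u\in U}\ \prod_{e\in E(u)}\Big[\eta\,h_{j-1}(\tau_e)+(1-\eta)\,c_{j-1}(\tau_e)\Big].$$
Here $i$ is a random key. The common factor $\kappa$ collects the probabilities of restarting or not on edges out of $U$, and the probabilities of the tests that follow those restarts.

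At each $u$, at most one edge has $\operatorname{rank}\tau_e\ge j-1$, since two such edges would give $\operatorname{rank}\tau\ge j$. On all the other edges, $h_{j-1}=c_{j-1}$ by induction, so their factors do not depend on $i$. On the exceptional edge, $\Pr\{i=a_e\}=\eta$. The two products agree node by node, which proves (9).

*The MDPs look alike.* We show by induction on the number of edges that $f_\tau(s)$ is the same in both MDPs, for all $s$ and all $\tau$ of rank less than $D$. For $s\ne s_0$, this follows from (2), since the transitions agree. For $s=s_0$, the only possible difference in (2) is that $h_D(\tau_e)$ replaces $c_D(\tau_e)$. These are equal by (9) and the induction hypothesis.

In each MDP, $d$ is the limit of the time-averaged state distributions under $\mu$ from $s_0$. Adding a path above the root does not change the rank. The outcome distributions therefore also agree when the root is drawn from $d$.

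*The optimal values differ.* Let $V$ be the optimal value function without restarts and with discount rate $\gamma^2$. Substitution in the Bellman optimality equation shows that $v_*=V+\gamma V(s_0)$. Hence
$$(1-\gamma)v_*(s_0)=(1-\gamma^2)V(s_0)=\max\mathbb E\big[\gamma^{2\sigma}\big].$$
The maximum is over policies in the process without restarts, and $\sigma$ is the time of reaching the hot state of level 0, taken to be infinite if that state is never reached.

In $M^+$, use the policy that always plays the current key. It never becomes cold, and
$$\mathbb E\sigma=1+\frac D{K\eta}\le\frac{2D^2}{K\epsilon}.$$
Thus $\mathbb E\gamma^{2\sigma}\ge1-2(1-\gamma)\mathbb E\sigma\ge1-\epsilon$.

In $M^-$, the process starts cold and can become hot only by descending. It descends at most $D$ times, so under any policy $\Pr\{\sigma<\infty\}\le D\eta=\epsilon$. ■

Taking $K=1$ gives two actions, horizon $O(m^2)$ for fixed $\epsilon$, and the lower bound $2^{\lfloor m/3\rfloor-1}$ in Figure 1. Taking $K=D$ gives the lower bound $2^{\epsilon^2H/4}$ in terms of the horizon $H=1/(1-\gamma)$, using $O(H)$ actions. The latter exponent is tight up to logarithmic factors for fixed $\epsilon$. Sparse sampling approximates optimal values using trees of size $\exp(H\operatorname{polylog}H)$ in this setting, and it never inspects a state (Kearns, Mansour & Ng 2002).

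The theorem also applies to multi-step Bellman optimality errors. At $v_\theta=0$, the $N$-step error at $s_0$ is within $\gamma^N/(1-\gamma)$ of $v_*(s_0)$. A further consequence concerns acting in a single, known MDP.

**Corollary 2 (Shallow look-ahead fails)** *Let $D\ge2$. Suppose that an agent starts at $s_0$ in $M^+$ and sees only observations and rewards. Before each action, it may run any finite number of experiments of rank at most $D-2$ from its current state. Then its expected return is at most $\epsilon/(1-\gamma)$, even if it knows the transition probabilities of $M^+$. The optimal return is at least $(1-\epsilon)/(1-\gamma)$.*

**Proof** Up to any finite time, the agent's trajectory and look-ahead trees form a path with subtrees of rank at most $D-2$ attached. The whole tree has rank at most $D-1$. By the preceding proof, the same agent has the same expected return in $M^-$. There it is a randomized policy depending on past states, actions, and rewards, so it cannot earn more than $v_*(s_0)$. ■

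### 5.2 Exponentially many branches suffice

**Theorem 6 (Identification up to bisimulation)** *If two MDPs with at most $m$ states are $2^{2m-1}$-equivalent, then the joint law of $\big(o(S),\bar\delta_\theta(S),v_\pi(S),v_*(S)\big)$ for $S\sim d$ is the same in both.*

**Proof** Work on the disjoint union of the two state sets. Let $\mathcal V_k$ be the span of the functions $\mathbf 1\{o(s)=o\}f_\tau(s)$, over observations $o$ and tests $\tau$ with at most $k$ leaves. This space contains the constants and the observation indicators.

Adding an edge above the root shows that $\mathcal V_k$ is closed under each operator
$$g\mapsto\sum_{s'}p(s',r\mid\cdot,a)\,g(s').$$
Joining two tests at their roots shows that a product of two elements of $\mathcal V_k$ lies in $\mathcal V_{2k}$.

The dimensions lie between 1 and $2m$, so $\mathcal V_k=\mathcal V_{2k}$ for some $k\in\{1,2,4,\dots,2^{2m-1}\}$. This space is an algebra containing the constants. It therefore consists of all functions that are constant on the blocks of some partition.

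States in one block have the same observation. Under each action, they also have the same joint distribution of reward and next block. Consequently $\bar\delta_\theta$ is constant on blocks, and by value iteration so are $v_\pi$ and $v_*$. Finally, $k$-equivalence says that the two stationary distributions integrate every element of $\mathcal V_k$ equally. They thus give each block the same mass. ■

### 5.3 Large observed state spaces

The indistinguishable pairs in Sections 4 and 5 have finite-sample counterparts with visible states. Attach to the state a tag from $\{1,\dots,N\}$, drawn afresh at each root and each transition. Show the learner a name for the tagged state, assigned once by a uniformly random injection into a fixed large set. Values and Bellman errors are unchanged.

Among $T$ sampled nodes, the tags are distinct with probability at least $1-T^2/(2N)$. On that event, the names are a uniform sample without replacement, independent of the states and outcomes. Thus, for learners restricted to the same experiments, the two distributions of transcripts differ by at most $T^2/(2N)$ in total variation. Seeing the state does not help until the sample size is of order $\sqrt N$. Chen and Jiang (2019) use a similar argument for the squared BE.

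## 6. Earlier approaches to the identifiability problem

The closest earlier work is the counterexample of GTD and Sutton and Barto (2018). Jiang (2019) explains it by the dependence of the BE on where the boundary between agent and environment is drawn. Others replace the BE by something learnable. Antos, Szepesvári and Munos (2008) fit an auxiliary function, and Patterson, White and White (2022) condition the TD error on the current features; see also Eberhard, Vernade and Muehlebach (2026). Theorems 1 and 2 instead describe everything that the true BE can be. In particular, the sharp lower bound conditions on the entire past.

Several tools in Section 3 are classical. Dilations are due to Blackwell (1953), and the concave majorant is the device used in Bayesian persuasion (Kamenica & Gentzkow 2011). The window in Step 1 comes from Birch's (1962) bounds on entropy rates. Similarity transformations of hidden chains go back to Gilbert (1959).

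Section 4 adapts moment arguments from statistics. Halmos (1946) related polynomial degree to the number of samples needed for unbiased estimation, and the number $2m-1$ is the threshold for binomial mixtures (Teicher 1963). The link between matched moments and polynomial approximation is developed by Cai and Low (2011). Ahdritz et al. (2025) use related ideas for repeated labels in supervised learning.

Larsen and Skou (1991) showed that tests which can copy a process characterize probabilistic bisimulation. Desharnais, Laviolette and Zhioua (2013) studied moment equivalences intermediate between trace equivalence and bisimulation. Castro, Panangaden and Precup (2009) observed that equivalence of trajectories need not preserve optimal values. Theorem 6 is a quantitative form of the first of these results, using a dimension argument of the kind applied to tree automata by Seidl (1990). Theorem 5 shows that its exponential size is necessary even for a crude approximation of the optimal value.

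Kearns, Mansour and Ng (2002) give an exponential lower bound on the total number of simulator calls. That bound comes from a rewarding path that is hard to find, an obstacle that enough ordinary trajectories overcome. In Theorem 5 the outcome distributions are exactly equal, so repetition gives no help.

## 7. Discussion

The objection to the Bellman error raised in GTD turns out to be general. For linear approximation, trajectories determine its minimizer only when, at almost every history, either the next features or the TD error at $\theta_0$ can be predicted exactly. Double sampling repairs the squared loss because that loss has degree two. No fixed number of samples repairs a non-polynomial loss on all finite MDPs. For control, a simulator with opaque states can be exponentially weaker than a model.

These results have limits. They concern what unlimited data determine, and we give no estimation rates or efficient algorithms for the sets in Section 3. Theorem 1 describes a closure, so its extreme cases need not be attained by a finite MDP. The counts in Sections 4 and 5 are worst-case counts, and the bases of the exponentials in Theorems 5 and 6 do not match. Finding the exact base remains open, as does extending Theorem 1 to data that include resets.

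## References

Ahdritz, G., Gollakota, A., Gopalan, P., Peale, C., Wieder, U. (2025). Provable uncertainty decomposition via higher-order calibration. In *International Conference on Learning Representations*.

Antos, A., Szepesvári, Cs., Munos, R. (2008). Learning near-optimal policies with Bellman-residual minimization based fitted policy iteration and a single sample path. *Machine Learning 71*:89–129.

Baird, L. C. (1995). Residual algorithms: Reinforcement learning with function approximation. In *International Conference on Machine Learning*, pp. 30–37.

Bernstein, S. (1914). Sur la meilleure approximation de |x| par des polynomes de degrés donnés. *Acta Mathematica 37*:1–57.

Birch, J. J. (1962). Approximations for the entropy for functions of Markov chains. *Annals of Mathematical Statistics 33*:930–938.

Blackwell, D. (1953). Equivalent comparisons of experiments. *Annals of Mathematical Statistics 24*:265–272.

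Cai, T. T., Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics 39*:1012–1041.

Castro, P. S., Panangaden, P., Precup, D. (2009). Equivalence relations in fully and partially observable Markov decision processes. In *International Joint Conference on Artificial Intelligence*.

Chen, J., Jiang, N. (2019). Information-theoretic considerations in batch reinforcement learning. In *International Conference on Machine Learning*.

Desharnais, J., Laviolette, F., Zhioua, S. (2013). Testing probabilistic equivalence through reinforcement learning. *Information and Computation 227*:21–57.

Eberhard, O., Vernade, C., Muehlebach, M. (2026). Commit to the bit: Reactive reinforcement learning done right. arXiv:2605.28276.

Gilbert, E. J. (1959). On the identifiability problem for functions of finite Markov chains. *Annals of Mathematical Statistics 30*:688–697.

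GTD (n.d.). Gradient-descent algorithms for approximate policy evaluation by dynamic programming and temporal-difference learning. Manuscript.

Halmos, P. R. (1946). The theory of unbiased estimation. *Annals of Mathematical Statistics 17*:34–43.

Jiang, N. (2019). On value functions and the agent-environment boundary. arXiv:1905.13341.

Kamenica, E., Gentzkow, M. (2011). Bayesian persuasion. *American Economic Review 101*:2590–2615.

Kearns, M., Mansour, Y., Ng, A. Y. (2002). A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning 49*:193–208.

Larsen, K. G., Skou, A. (1991). Bisimulation through probabilistic testing. *Information and Computation 94*:1–28.

Meilijson, I., Nádas, A. (1979). Convex majorization with an application to the length of critical paths. *Journal of Applied Probability 16*:671–677.

Patterson, A., Liao, V., White, M. (2023). Robust losses for learning value functions. *IEEE Transactions on Pattern Analysis and Machine Intelligence 45*.

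Patterson, A., White, A., White, M. (2022). A generalized projected Bellman error for off-policy value estimation in reinforcement learning. *Journal of Machine Learning Research 23*.

Seidl, H. (1990). Deciding equivalence of finite tree automata. *SIAM Journal on Computing 19*:424–437.

Sutton, R. S., Barto, A. G. (2018). *Reinforcement Learning: An Introduction*, second edition. MIT Press.

Teicher, H. (1963). Identifiability of finite mixtures. *Annals of Mathematical Statistics 34*:1265–1269.

Williams, R. J., Baird, L. C. (1993). Tight performance bounds on greedy policies based on imperfect value functions. Technical report NU-CCS-93-14, Northeastern University.
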